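# Derivative-Free Multiobjective Continuation with Asymptotically Optimal Deterministic Complexity for Each Family of Weights or Reference Points

Claude

*Autonomous unpublished manuscript*

**Abstract:** Pareto fronts are commonly sampled by solving a prescribed family of scalarized problems, each started from earlier results. We determine how many evaluations of expensive nonconvex objectives this requires, separately for each finite family of weighted sums or of Pascoletti–Serafini problems with a common direction. The objectives have $L$-Lipschitz gradients and change by at most $D$ on the points that the starting point does not strictly dominate. Reference points must lie well within this range. To each family we attach a number $\mathcal C$, the value of a scheduling game. A warm-started derivative-free method finds $\varepsilon$-critical points of all members with $O(nL\mathcal C\varepsilon^{-2})$ exact evaluations in $n$ variables as $\varepsilon\to0$. For unconstrained problems, small $\varepsilon$ and large $n$, with thresholds that depend on the family, no deterministic method is better by more than an absolute constant. This constant depends neither on the family nor on the number of objectives. For reference points, $\mathcal C$ equals $D$ plus the length of a shortest asymmetric travelling salesman tour, up to an absolute factor. For $N$ weights, it equals an explicit sum of optimality margins, up to a factor $O((1+\ln N)^3)$.

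**Keywords:** multiobjective optimization; derivative-free optimization; continuation; warm starts; evaluation complexity; asymmetric travelling salesman problem

## 1. Introduction

A *Multiobjective Optimization Problem* (MOP) usually has a continuum of optimal compromises, and a decision maker wants to see several of them. The standard approach is to fix a list of weights or reference points and to solve one scalarized problem for each entry [2,3]. If the objectives come from a simulation, the cost is dominated by their evaluations. The subproblems should then share as much work as possible, which is the idea behind continuation [4].

Berkemeier and Peitz [1], building on [5], give a derivative-free trust region method whose limit points are Pareto critical. In their conclusion they suggest obtaining several solutions by steering the Pascoletti–Serafini scalarization with different utopia vectors, and by re-using sampled data in a continuation scheme. This raises two questions. How much can re-use save for a given list of subproblems? And can surrogate models or predictor steps built from old data save more than a good choice of starting points does?

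The closest earlier work is the following.

- One $\varepsilon$-critical point can be found in $O(\varepsilon^{-2})$ iterations [6], and this order is optimal [7,8].
- For methods that maintain a list of non-dominated points of $k$ nonconvex objectives, hypervolume arguments give $O(\varepsilon^{-2k})$ iterations [9,10]. See [11] for higher-order models.
- In [12], a grid of strongly convex weighted sums is traversed by a predictor–corrector method, and an upper bound is derived.
- In [13], the number of stored solutions needed for nearest-neighbour warm starts is bounded for convex parametric problems.
- In [14], minimum spanning trees are used to order continuation steps for inverse problems.

To our knowledge, no lower bound for a *given* nonconvex family has been published. Such a bound must allow for methods that interleave subproblems, combine information from all of them, or settle for saddle points.

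Our contribution is an answer to both questions for deterministic methods, under Assumptions 1 and 2 below. For each family we define a *continuation cost* $\mathcal C$. For small $\varepsilon$ and large $n$, we prove that the unconstrained evaluation complexity is $nL\mathcal C/\varepsilon^2$ up to absolute constants (Theorem 3). The factor $n$ disappears if derivatives are available. The optimal method only takes descent steps from the best stored point. In this regime, therefore, all that data re-use can achieve in the worst case is achieved by scheduling warm starts, up to a constant.

We also evaluate $\mathcal C$. For reference points it is, up to constants, $D$ plus the length of a shortest asymmetric tour (Theorem 1). This relies on the constant integrality ratio for the asymmetric travelling salesman problem [15,16]. For weights we determine it up to a polylogarithmic factor that does not depend on $k$ (Theorem 2).

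Section 2 introduces the subproblems and Section 3 the scheduling game. The algorithm is stated in Section 4, and schedules are analysed in Section 5. Optimality is proven in Section 6. Examples and a short discussion follow in Sections 7 and 8.

## 2. Scalarization and Criticality in Multiobjective Optimization

We consider
$$\min_{x\in\mathcal X} f(x)=[f_1(x),\dots,f_k(x)]^T,\qquad k\ge2, \tag{MOP}$$
where $\mathcal X\subseteq\mathbb R^n$ is closed and convex with non-empty interior. One *evaluation* returns the exact vector $f(x)$ at a feasible point. We shift the objectives so that $f(x^{(0)})=0$ at the starting point. Unmarked norms are Euclidean, $\mathbf 1$ is the vector of ones, and $\operatorname{osc}y=\max_\ell y_\ell-\min_\ell y_\ell$.

**Assumption 1.** Each $\nabla f_\ell$ is $L$-Lipschitz on $\mathcal X$. If $x\in\mathcal X$ and $\min_\ell f_\ell(x)\le0$, then $\|f(x)\|_\infty\le D$.

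Boundedness conditions of this kind are also used in [9–11].

**Assumption 2.** The family $\mathcal S=\{s_1,\dots,s_N\}$ of scalarizing functions has one of two types.

- *Weights:* $s_v(y)=\langle\lambda_v,y\rangle$, with distinct $\lambda_v\ge0$ and $\langle\lambda_v,\mathbf 1\rangle=1$.
- *Reference points:* $s_v(y)=\max_\ell(y-a_v)_\ell$, with distinct $a_v\in Z:=\mathbf 1^\perp$ and $\operatorname{osc}a_v\le D/8$.

The second type is the Pascoletti–Serafini scalarization with direction $\mathbf 1$. Moving $a_v$ along $\mathbf 1$ does not change the subproblem, so $a_v\in Z$ is a normalization. The bound on $\operatorname{osc}a_v$ is needed only for lower bounds.

Each $s_v$ is convex and monotone, and $s_v(y+t\mathbf 1)=s_v(y)+t$. Put $\bar s_v=s_v$ for weights and $\bar s_v(y)=\max_\ell y_\ell$ for reference points. Then $\bar s_v$ is sublinear and
$$s_v(y+y')\le s_v(y)+\bar s_v(y'). \tag{1}$$

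We use the usual criticality measure for composite problems [17],
$$\omega_v(x)=s_v(f(x))-\min_{d\in\mathcal X-x,\ \|d\|\le1}s_v\bigl(f(x)+f'(x)d\bigr),$$
where $f'$ is the Jacobian. For weights and $\mathcal X=\mathbb R^n$, it is the gradient norm of the weighted sum. By (1), it is never smaller than the Pareto criticality measure $-\min_d\max_\ell\langle\nabla f_\ell(x),d\rangle$ of [1], taken over the same directions.

**Definition 1.** A method *solves* $\mathcal S$ if it returns $x_1,\dots,x_N\in\mathcal X$ with $\omega_v(x_v)\le\varepsilon$ for all $v$.

## 3. Continuation Ideas

Suppose that we keep an archive of iterates. To work on subproblem $v$, we select the archived point with the smallest value of $s_v$. Either this point is nearly critical, or a descent step improves it by a fixed amount. The new point may also improve the best values of other subproblems at no extra cost. The only decision left is which subproblem to treat next.

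**Definition 2.** A *profile* is a vector $V\in\mathbb R^N$ of the form $V(v)=\min_{y\in Y}s_v(y)$, where $Y\subset[-D,D]^k$ is finite and non-empty.

For $h>0$, consider the following game. An opponent chooses an initial profile, and all indices are *open*. In each round a scheduler names an open index $v$. The opponent then does one of two things:

- it *closes* $v$, or
- it makes a *move*, replacing the current profile $V$ by a profile $V'\le V$ with $V'(v)\le V(v)-h$.

The game ends when all indices are closed. The scheduler minimizes the number of moves and the opponent maximizes it. With $Q(h)$ the value of the game, the *continuation cost* of $\mathcal S$ is
$$\mathcal C=\limsup_{h\to0}hQ(h).$$

Each $V(v)$ ranges over an interval of length $2D$, so there are at most $2DN/h$ moves. By backward induction, the value exists and both players have optimal strategies. The sets $Y=\{t\mathbf 1\}$ show that $Q(h)\ge\lfloor2D/h\rfloor$. Hence
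$$2D\le\mathcal C\le2DN.$$

The following opponents will provide better lower bounds.

**Lemma 1.** Let $p\in\mathbb R^N_{\ge0}$. Suppose that there are profiles $V_q$, for $0\le q\le p$, that are non-decreasing in $q$ and such that $V_q(v)-q_v$ does not depend on $q_v$. Then $\mathcal C\ge\sum_vp_v$.

*Proof.* The opponent starts with $q=p$. When $v$ is named, it lowers $q_v$ by $h$ if $q_v\ge h$, and closes $v$ otherwise. This gives $\sum_v\lfloor p_v/h\rfloor$ moves. ∎

## 4. Surrogate Models and the Final Algorithm

At each archived point $x$ we store a model Jacobian $M(x)$ whose rows differ from the true gradients by at most $\varepsilon/4$. Fully linear models on a small enough region provide this, including the radial basis function models of [1].

Linear interpolation at $n$ further feasible sites is enough. Choose linearly independent $d_1,\dots,d_n\in\mathcal X-x$ and set
$$M(x)d_i=\frac{f(x+td_i)-f(x)}{t}.$$
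Each component of this quotient has error at most $Lt\|d_i\|^2/2$. A suitable $t\in(0,1]$ can therefore be computed in advance.

Let $\omega_v^{\mathrm m}$ be defined like $\omega_v$, with $M(x)$ in place of $f'(x)$.

**Lemma 2.** Let $\varepsilon\le2L$. If $\omega_v^{\mathrm m}(x)\le3\varepsilon/4$, then $\omega_v(x)\le\varepsilon$. Otherwise, let $d$ be a minimizer in the definition of $\omega_v^{\mathrm m}(x)$. Then $x_+=x+\frac{\varepsilon}{2L}d$ is feasible and
$$s_v(f(x_+))\le s_v(f(x))-\frac{\varepsilon^2}{8L}.$$

*Proof.* The function $s_v$ is $1$-Lipschitz in the maximum norm. Exchanging $M(x)$ and $f'(x)$ thus changes each linearized value by at most $\varepsilon/4$, which gives the first claim.

In the second case it gives $s_v(f(x)+f'(x)d)\le s_v(f(x))-\varepsilon/2$. For $\sigma=\varepsilon/(2L)\le1$ we have
$$f(x_+)\le f(x)+\sigma f'(x)d+\tfrac12L\sigma^2\mathbf 1.$$
By monotonicity and convexity, the decrease is at least $\sigma\varepsilon/2-L\sigma^2/2=\varepsilon^2/(8L)$. ∎

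> **Algorithm 1: Scheduled warm starts**
>
> *Configuration:* $0<\varepsilon\le2L$, and a scheduler for the game with $h=\varepsilon^2/(8L)$.
>
> Archive $x^{(0)}$ with its value and model. While some index is open:
>
> 1. Let the scheduler name $v$, using the profile of the archived values.
> 2. Select an archived $x$ that minimizes $s_v(f(x))$.
> 3. If $\omega_v^{\mathrm m}(x)\le3\varepsilon/4$, set $x_v=x$ and close $v$.
> 4. Otherwise compute $x_+$ as in Lemma 2, and archive it with its value and model.

**Corollary 1.** Under Assumptions 1 and 2, Algorithm 1 solves $\mathcal S$. If the scheduler allows at most $q$ moves, the algorithm uses at most $(n+1)(q+1)$ evaluations, all of them feasible.

*Proof.* Every new iterate has $s_v(f(x_+))<s_v(0)$, so $f(x_+)$ has a negative component and lies in $[-D,D]^k$. By Lemma 2, the run is a play of the game. Only the initialization and the moves need evaluations. ∎

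## 5. Schedules and Their Cost

### 5.1. Reference Points

Define
$$\delta(v,w)=\max_\ell(a_v-a_w)_\ell .$$
This is non-negative and satisfies the triangle inequality, but it need not be symmetric. By (1), every profile satisfies
$$V(w)\le V(v)+\delta(v,w). \tag{2}$$
Let $\mathrm{TSP}$ be the least $\delta$-length of a directed closed tour through all indices.

We need a theorem of Svensson, Tarnawski and Végh [15], with the constant of Traub and Vygen [16]:

> Let a complete directed graph have non-negative arc lengths satisfying the triangle inequality. Consider a non-negative circulation that sends at least one unit into every non-empty proper subset of the vertices. Its total length is at least $\mathrm{TSP}/22$.

**Theorem 1.** For reference points as in Assumption 2,
$$\max\{2D,\ \mathrm{TSP}/22\}\le\mathcal C\le2D+\mathrm{TSP}.$$
The upper bound holds for $hQ(h)$ for every $h>0$.

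*Proof.* Number the indices along a shortest tour, with $N+1$ meaning $1$. The scheduler names each index until it is closed. Let $V^0$ be the initial profile and $V^j$ the profile when $j$ is closed. Then $h$ times the number of moves is at most
$$\sum_{j=1}^N\bigl(V^{j-1}(j)-V^j(j)\bigr)=V^0(1)-V^N(1)+\sum_{j=1}^N\bigl(V^j(j+1)-V^j(j)\bigr).$$
By (2), this is at most $2D+\mathrm{TSP}$.

For the lower bound let $N\ge2$. We distribute the tour length among the indices, as in cost allocation for travelling salesman games [18]. Maximize $\sum_vp_v$ over $p\ge0$ with $p_1=0$, subject to one constraint for each directed cycle through $1$: the sum of $p$ over its vertices is at most its length.

The dual program covers each $v\ne1$ at least once by a non-negative combination of such cycles. This combination is a circulation. It sends at least one unit into each non-empty set that avoids $1$, and by conservation also into its complement. Hence an optimal $p$ has $\sum_vp_v\ge\mathrm{TSP}/22$.

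For $0\le q\le p$ define
$$V_q(v)=\max_{\text{walks }\gamma\text{ starting at }v}\Bigl(\sum_{w\in\gamma}q_w-\operatorname{length}(\gamma)\Bigr),$$
where each visited index is counted once and the trivial walk is allowed.

All distances are at most $D/4$. Closing a walk through index $1$ and taking shortcuts therefore shows that $0\le V_q\le D/2$. Prepending $v$ to a walk from $w$ shows that $V_q$ satisfies (2). Consequently, $V_q$ is the profile of the points $a_v+V_q(v)\mathbf 1\in[-D,D]^k$. It is non-decreasing in $q$, and every walk from $v$ collects $q_v$. Lemma 1 applies. ∎

**Remark 1.** A tour within a constant factor of the shortest can be computed in polynomial time [15,16]. The resulting schedule is fixed before the first evaluation.

### 5.2. Weights

For a non-empty index set $U$, let $P(U)$ be the value of the linear program
$$\max\sum_{w\in U}p_w\quad\text{s.t.}\quad y_w\in[-D,D]^k,\quad0\le p_w\le D,\quad p_w\le\langle\lambda_w,y_v-y_w\rangle\quad(v\ne w\text{ in }U). \tag{3}$$
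Each weight is assigned an outcome, and $p_w$ is a margin by which weight $w$ prefers its own outcome to all others. We call $P=\max_UP(U)$ the *total margin* of $\mathcal S$. Singletons show that $P\ge D$.

**Theorem 2.** For every family of $N$ weights and every $k$,
$$P/2\le\mathcal C\le190\,P\,(1+\ln N)^3.$$
The upper bound holds for $hQ(h)$ for every $h>0$.

The proof follows two auxiliary lemmata. A *network* on an index set is a matrix $A$ of the form
$$(Ag)_v=\sum_{w\ne v}c_{vw}(g_v-g_w)+b_vg_v,\qquad c\ge0,\ b\ge0,$$
such that
$$b':=A^T\mathbf 1\ge0,\qquad\sum_vb_v\le P/D,\qquad AV\ge-3D\,b\quad\text{for all profiles }V. \tag{4}$$
Here profiles are restricted to the index set. Extensions by zeros and convex combinations of networks are networks. Moreover, $\sum b'_v=\sum b_v$ and
$$\langle g,Ag\rangle=\frac12\sum_{v\ne w}c_{vw}(g_v-g_w)^2+\frac12\sum_v(b_v+b'_v)g_v^2. \tag{5}$$

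**Lemma 3.** On every non-empty $U$ there is a network $A_U$ with $b_w+\sum_vc_{vw}\ge1$ for all $w\in U$.

*Proof.* Duality for (3) gives multipliers $c_{vw},t_w\ge0$ with $t_w+\sum_vc_{vw}\ge1$ and
$$P(U)=D\sum_v\bigl(t_v+\|r_v\|_1\bigr),\qquad r_v=\sum_wc_{vw}\lambda_w-\Bigl(\sum_wc_{wv}\Bigr)\lambda_v.$$
Put $b_v=t_v+\|r_v\|_1$. Then $\sum b_v\le P/D$, and $b'_v=b_v+\langle r_v,\mathbf 1\rangle\ge0$.

Let $V$ be a profile and let $y$ attain $V(v)$. Since $V(w)\le\langle\lambda_w,y\rangle$,
$$\sum_wc_{vw}\bigl(V(v)-V(w)\bigr)\ge-\bigl\langle r_v-\langle r_v,\mathbf 1\rangle\lambda_v,\ y\bigr\rangle\ge-2D\|r_v\|_1.$$
Together with $V(v)\ge-D$, this proves (4). ∎

These networks resemble the cycle covers of [19], in that a single one may be badly connected. We combine them by minimizing a total effective resistance, in the spirit of [20].

**Lemma 4.** On every set $I$ of $m\ge1$ indices there is a network whose symmetric part $B$ is positive definite, with
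$$\Theta:=\operatorname{tr}B^{-1}\le8m(1+\ln m)^2.$$

*Proof.* Minimize $\operatorname{tr}B^{-1}$ over the convex hull of the networks $A_U$ with $\emptyset\ne U\subseteq I$, assigning the value $\infty$ to singular $B$. The singletons show that the minimum is finite. With $B_U$ the symmetric part of $A_U$, first-order optimality gives
$$\operatorname{tr}(B^{-1}B_UB^{-1})\le\Theta\qquad\text{for all }U.$$

Let $X_v$ be column $v$ of $B^{-1}$. Suppose that $0$ and the points $X_v$, $v\in U$, have mutual distances at least $\varrho$. Summing (5) for $A_U$ over the columns of $B^{-1}$ and using Lemma 3, we obtain
$$\Theta\ge\frac12\sum_{v\ne w}c_{vw}\|X_v-X_w\|^2+\frac12\sum_vb_v\|X_v\|^2\ge\frac12|U|\varrho^2.$$

Now order the columns by farthest-point traversal [21], starting from $0$. Let $\varrho_j$ be the distance of the $j$th column from $0$ and its predecessors. These distances are non-increasing, so $\varrho_j^2\le2\Theta/j$. Every column lies within $\varrho_j$ of the span of the first $j-1$ columns. By the Eckart–Young theorem, the eigenvalues $\sigma_1\ge\dots\ge\sigma_m$ of $B^{-1}$ satisfy
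$$\sum_{i\ge j}\sigma_i^2\le2m\Theta/j.$$
Taking $j=\lceil i/2\rceil$ gives $\sigma_i\le\sqrt{8m\Theta}/i$. Summation yields $\Theta\le\sqrt{8m\Theta}\,(1+\ln m)$. ∎

*Proof of Theorem 2.* Take $U,y,p$ attaining $P$. For $0\le q_v\le p_v/2$, the points $y_v/2+q_v\mathbf 1$, $v\in U$, lie in $[-D,D]^k$. By (3), their profile has the value $\langle\lambda_w,y_w\rangle/2+q_w$ at $w\in U$. Lemma 1, with $q=0$ outside $U$, gives $\mathcal C\ge P/2$.

The scheduler works in phases. A phase starts with a set $I$ of $m$ open indices and closes $\lceil m/2\rceil$ of them.

*The potential.* Take the network $A$ from Lemma 4. Its off-diagonal entries are non-positive and its symmetric part is positive definite. It is thus a non-singular M-matrix, and $\Gamma=A^{-1}\ge0$.

For $g=\Gamma e_v$, the Cauchy–Schwarz inequality gives $\Gamma_{vv}=\langle g,Bg\rangle\ge\Gamma_{vv}^2/(B^{-1})_{vv}$. Hence $0<\Gamma_{vv}\le(B^{-1})_{vv}$. For the set $U\subseteq I$ of currently open indices, define vectors on $I$ by
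$$H_U=\sum_{v\in U}\frac{\Gamma e_v}{\Gamma_{vv}},\qquad W=V-\mu H_U,\qquad\text{where }\mu=\frac{16P\Theta}{m^2}.$$

*If $|U|>m/2$, then $W$ attains its minimum in $U$.* We have
$$\langle b',H_U\rangle=\sum_{v\in U}\frac1{\Gamma_{vv}}\ge\frac{|U|^2}{\Theta}.$$
With (4), this gives $\mu\max H_U>4D$, and so $\min W<-3D$.

Suppose that the set $I_0$ of minimizers avoids $U$. For $v\in I_0$ we have $(AH_U)_v=0$, and therefore
$$-3Db_v\le(AW)_v=\sum_wc_{vw}(W_v-W_w)+b_vW_v.$$
This forces $b_v=0$, and $c_{vw}=0$ for $w\notin I_0$. The indicator vector $g$ of $I_0$ then has $\langle g,Ag\rangle=0$, which contradicts positive definiteness.

*The schedule.* The scheduler chooses a minimizer $v\in U$ of $W$ and names it until it is closed. Suppose that $V(v)$ falls by $\Delta_v$ meanwhile. Removing $v$ from $U$ lowers $H_U(v)$ by exactly $1$. So the new minimum of $W$ is at most the old minimum plus $\mu-\Delta_v$.

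During the whole phase, $H_U$ decreases and each entry of $V$ falls by at most $2D$. Thus $\min W$ falls by at most $2D$, and
$$\sum_v\Delta_v\le2D+m\mu\le130\,P\,(1+\ln m)^2.$$
The phase contains at most $\sum_v\Delta_v/h$ moves, and there are at most $1+\log_2N$ phases. The upper bound follows. ∎

## 6. Optimality

### 6.1. Preliminary Definitions and Main Result

Let $\mathcal X=\mathbb R^n$ and $x^{(0)}=0$. Let $\mathcal N_0$ be the least number of evaluations with which a deterministic method solves $\mathcal S$ for every $f$ satisfying Assumption 1. The method knows $\mathcal S$, $L$, $D$ and $\varepsilon$, and its memory and computation are unrestricted.

Define $\mathcal N_\infty$ in the same way, but let each evaluation reveal the germ of $f$ at the point, including all derivatives that exist.

**Theorem 3.** There is an absolute constant $c>0$ with the following property. For all $L,D>0$ and every family as in Assumption 2, there are $\varepsilon_0,C_0>0$ such that
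$$c\,n\,\frac{L\mathcal C}{\varepsilon^2}\le\mathcal N_0\le9(n+1)\frac{L\mathcal C}{\varepsilon^2},\qquad c\,\frac{L\mathcal C}{\varepsilon^2}\le\mathcal N_\infty\le9\,\frac{L\mathcal C}{\varepsilon^2}$$
whenever $\varepsilon\le\varepsilon_0$ and $n\ge C_0\varepsilon^{-4}\ln(1/\varepsilon)$.

For the lower bounds we turn an arbitrary opponent into smooth objectives. A few variables $u$ select a position on a front that realizes the current profile. Near the best position for $s_v$, the method has to descend a chain of hidden directions. The end of that chain unlocks the opponent's next profile.

The fronts come from the next lemma, which is proven in Appendix A.1. We put $c_0=1/64$.

**Lemma 5.** There are $k'\le k$, distinct points $u_1,\dots,u_N\in\mathbb R^{k'}$, a number $\kappa>0$, and a smooth map $G\colon\mathbb R^{k'}\to\mathbb R^k$ with $G(0)=0$ and bounded second derivatives, such that the following holds.

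For every finite set of profiles and every $\zeta>0$, there are $r_1>0$ and smooth maps $E^V\colon\mathbb R^{k'}\to\mathbb R^k$, one for each profile, with these properties.

1. We have $\|E^V\|_\infty\le2c_0D$, and the first two derivatives of $E^V$ are bounded. For reference points, the values of $E^V$ are multiples of $\mathbf 1$.
2. Let $F$ be $G$ plus a convex combination of the $E^V$. For all $u$, $v$ and $t\in[0,1]$,
$$s_v\bigl(F(u)+tF'(u)(u_v-u)\bigr)\le s_v(F(u))-t\kappa\|u-u_v\|\min\{1,\|u-u_v\|\}.$$
3. If $\|u-u_v\|\le r_1$, then $\bar s_v\bigl(E^V(u)-E^{V'}(u)\bigr)\le c_0\bigl(V(v)-V'(v)\bigr)+\zeta$.
4. Let $y=G(u)+e+t\mathbf 1$ with $\|e\|_\infty\le D/8$ and $t\ge0$. If $\min_\ell y_\ell\le0$, then $\|y\|_\infty\le D$.

### 6.2. The Objectives Associated with a Play

**Constants that do not depend on $\varepsilon$.** Choose smooth functions $\beta_v\colon\mathbb R^{k'}\to[0,1]$ with disjoint compact supports, such that $\beta_v=1$ on the ball of radius $r_0\le1$ about $u_v$. By Definition 2, we can fix $h\le D$ with
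$$hQ\ge\mathcal C/2\quad\text{for }Q=Q(h),\qquad c_0h\sup_{v,u}\|\nabla\beta_v(u)\|\le\kappa r_0/2. \tag{6}$$
Fix an optimal opponent for this $h$. The scheduler has finitely many choices, so only finitely many plays and profiles can occur. Put $h'=c_0D/Q$ and apply Lemma 5 to these profiles with $\zeta=h'/2$. We may assume $r_1\le r_0$.

A small absolute constant $c_1$ and a large constant $K\ge1/r_1$, independent of $\varepsilon$ and $n$, will be fixed in Lemma 6.

**Chains.** Set
$$r=\frac{4\varepsilon}{c_1L},\qquad\eta=4\varepsilon r,\qquad T=\Bigl\lfloor\frac{c_0h}{2\pi\eta}\Bigr\rfloor,\qquad J=\frac Kr.$$
We take $\varepsilon$ so small that $T,J\ge1$.

Let $\psi$ be smooth, with $\psi=0$ on $(-\infty,\frac12]$, $\psi=1$ on $[1,\infty)$, and $\psi'>0$ in between. Define
$$\varphi(t)=\pi+2\arctan t,\qquad\chi_-(t)=\int_0^{-t}\psi(s)\,ds,\qquad\chi_+(t)=\int_0^t\bigl(\psi(s)-\psi(s-J)\bigr)ds.$$
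We will use the following facts.

- $0<\varphi<2\pi$, and $\varphi'\ge1$ on $[-1,1]$.
- $\chi_-\ge0$ is non-increasing, with slope $-1$ on $(-\infty,-1]$.
- $\chi_+\in[0,J]$ is non-decreasing, with slope $1$ on $[1,J]$.
- Both $\chi_-$ and $\chi_+$ vanish on $[-\frac12,\frac12]$.

The function
$$H(z_1,\dots,z_T)=-\sum_{i=1}^T\psi(z_{i-1})\varphi(z_i),\qquad z_0=1,$$
is a one-sided variant of the chain of Carmon, Duchi, Hinder and Sidford [7]. It is non-increasing in each variable, and $-c_0h\le\eta H\le0$.

**The play.** Consider a possibly unfinished play against our opponent, with profiles $V_0,\dots,V_q$ and $q<Q$.

Each index starts with one chain. A move made when $v$ is named *ends* the current chain of $v$ and starts a new one. Let $\alpha(v,t)$ be the chain of $v$ that is current after $t$ moves.

Each chain $\alpha$ has its own variables $z^\alpha\in\mathbb R^T$, and $z$ collects them all. Let $\tau_t$ be the last variable of the chain ended by move $t$. Put
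$$\gamma_0=1,\qquad\gamma_t=\psi(\tau_t/J),\qquad\nu_t=\gamma_t\prod_{j=t+1}^q(1-\gamma_j).$$
The $\nu_t$ are non-negative and sum to one. Define
$$\Phi_t(u,z)=E^{V_t}(u)+\Bigl(\eta\sum_v\beta_v(u)H(z^{\alpha(v,t)})-th'\Bigr)\mathbf 1,$$
$$\Psi(u,z)=G(u)+\sum_{t=0}^q\nu_t\Phi_t(u,z)+\eta\sum_\alpha\Bigl(\sum_{i=1}^T\chi_-(z_i^\alpha)-\chi_+(z_T^\alpha)\Bigr)\mathbf 1.$$

**Hiding the variables.** As in [7], we combine hidden orthonormal directions with a bounded radial map.

Let $\Lambda\ge1$ bound the Lipschitz constants in $z$ of the components of $\Psi/\eta$, for all $u$ and all plays. Since $\sqrt T$ and $1/(\eta J)$ are $O(1/\varepsilon)$, we can take $\Lambda=O(1/\varepsilon)$. Put $R=2\Lambda+16\Lambda J=O(\varepsilon^{-2})$.

Let $\rho$ be a smooth radial map of $\mathbb R^{n-k'}$ that is the identity on the ball of radius $R$ and satisfies $\|\rho\|\le2R$, $\|\rho'\|\le1$ and $\|\rho''\|\le C/R$, with an absolute $C$. Rescaling a fixed concave radial function gives such a map.

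For orthonormal vectors $o_i^\alpha\in\mathbb R^{n-k'}$ and $x=(x',x'')$, set
$$u=x'/K,\qquad\xi=x''/r,\qquad z_i^\alpha=\langle o_i^\alpha,\rho(\xi)\rangle,$$
$$f(x)=\Psi(u,z)-\Psi(0,0)+\frac\eta2\bigl(\|\xi\|-R+2\Lambda\bigr)_+^2\,\mathbf 1. \tag{7}$$
Subtracting $\Psi(0,0)$ does not affect any $\omega_v$. This is clear for weights, and for reference points $\Psi(0,0)$ is a multiple of $\mathbf 1$.

**Lemma 6.** For suitable $c_1$ and $K$ and all small $\varepsilon$, every function (7) satisfies Assumption 1.

The estimates are given in Appendix A.2.

### 6.3. Optimality of Algorithm 1

We first show that a subproblem has no critical point of any kind before the end of its last chain.

**Lemma 7.** For all small $\varepsilon$, the following holds for every function (7). If $z_T^{\alpha(v,q)}<1$ at $x$, then $\omega_v(x)>\varepsilon$.

*Proof.* We distinguish three regions.

*Region 1: $\|u-u_v\|>r_1$.* Take the unit step in $x'$ towards $Ku_v$. It corresponds to $t=1/(K\|u-u_v\|)\le1$ in Lemma 5(2). The part $G+\sum_j\nu_jE^{V_j}$ thus contributes a linearized decrease of at least $\kappa\min\{1,\|u-u_v\|\}/K$.

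The terms with the $\beta_w$ contribute nothing if $\|u-u_v\|\le r_0$. Otherwise they cancel at most $\kappa r_0/(2K)$, by (6). So $\omega_v(x)\ge\kappa r_1/(2K)$, which exceeds $\varepsilon$ for small $\varepsilon$.

*Region 2: $\|\xi\|\ge R$.* Along the unit direction $-\xi/\|\xi\|$ in $x''$, every objective has derivative at most $(\Lambda-2\Lambda)\eta/r\le-4\varepsilon$.

*Region 3: $\|u-u_v\|\le r_1$ and $\|\xi\|<R$.* Here $\beta_v(u)=1$ and all other $\beta_w(u)$ vanish. We claim that
$$\bar s_v(\Phi_t-\Phi_j)\le-h'/2\qquad\text{for }j<t. \tag{8}$$
If $\alpha(v,t)=\alpha(v,j)$, the chain terms cancel and $V_t(v)\le V_j(v)$. Otherwise $V_t(v)\le V_j(v)-h$, while the chain terms differ by at most $c_0h$. In both cases (8) follows from Lemma 5(3) and the term $-th'$.

The derivative of $\sum_j\nu_j\Phi_j$ with respect to $\gamma_t$ is
$$\prod_{j>t}(1-\gamma_j)\cdot(\Phi_t-\bar\Phi), \tag{9}$$
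where $\bar\Phi$ is a convex combination of $\Phi_0,\dots,\Phi_{t-1}$. By (8) and the monotonicity of $H$ and $\chi_\pm$, each partial derivative $\partial\Psi/\partial z_i^\alpha$ is a sum of terms on which $\bar s_v\le0$.

We now find a variable with
$$z_i^\alpha\le J\qquad\text{and}\qquad\bar s_v(\partial\Psi/\partial z_i^\alpha)\le-\eta/2. \tag{10}$$
By sublinearity, it suffices that one term has this bound. Let $t$ be the largest index with $\gamma_t>1/(4Q)$. Then $\prod_{j>t}(1-\gamma_j)\ge3/4$.

Suppose first that $\gamma_t<1-1/(4Q)$. Then $t\ge1$ and $\tau_t<J$. Moreover, $\psi'(\tau_t/J)$ is at least a positive constant $\psi_*$ that depends only on $Q$. By (8) and (9), differentiation in $\tau_t$ gives a term with $\bar s_v\le-3h'\psi_*r/(8K)$. Since $\eta=4\varepsilon r$, this proves (10) for small $\varepsilon$.

Otherwise $\nu_t\ge9/16$. Consider $\alpha=\alpha(v,t)$. If this chain is ended by a move $j>t$, then $\gamma_j<1$ and so $z_T^\alpha<J$. If not, it is the last chain of $v$, and $z_T^\alpha<1$ by hypothesis.

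- If $z_T^\alpha\ge1$, then $\chi_+$ gives (10) for this variable.
- Otherwise take the first $i$ with $z_i^\alpha<1$. If $z_i^\alpha<-1$, then $\chi_-$ gives (10).
- In the remaining case, $\partial_iH(z^\alpha)\le-\psi(z_{i-1}^\alpha)\varphi'(z_i^\alpha)\le-1$, and $\nu_t\ge1/2$ gives (10).

Finally, take the unit step $o_i^\alpha$ in $x''$. It changes only $z_i^\alpha$ to first order, because $\rho$ is the identity near $\xi$. The derivative of the last term of (7) is at most
$$\frac\eta r\cdot\frac{2\Lambda J}{R-2\Lambda}=\frac{\eta}{8r}.$$
By (1) and (10), $\omega_v(x)\ge3\eta/(8r)>\varepsilon$. ∎

*Proof of Theorem 3.* The upper bounds follow from Corollary 1 with an optimal scheduler, since $1+Q(\varepsilon^2/(8L))\le9L\mathcal C/\varepsilon^2$ for small $\varepsilon$. If derivatives are available, one evaluation per archived point suffices.

For the lower bounds we use a resisting oracle in the sense of [22]. Let $m=\lfloor n/2\rfloor$ for $\mathcal N_0$ and $m=1$ for $\mathcal N_\infty$. We treat the $N$ outputs as additional queries. Suppose that a method always solves $\mathcal S$ with fewer than $QTm$ queries in total. We simulate it for at most this many queries, and build the play and the directions as we go.

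*The oracle.* Each open index has a *batch* of queries, initially empty. A query $x$ is processed as follows.

1. If $u\in\operatorname{supp}\beta_v$ for an open $v$, add $\rho(\xi)$ to the batch of $v$.
2. If that batch now has $m$ elements, fix the next direction $o$ of the current chain of $v$. Choose it orthogonal to the batch and to all fixed directions, with $|\langle o,\rho(\xi)\rangle|<1/2$ for every query so far. Then empty the batch.
3. If this was the last direction of the chain, name $v$ in the game and record the opponent's reply.
4. Answer according to (7) for the play so far, with the variables of all unfixed directions set to zero.

At the end we fix the remaining directions by the same rule. In particular, the first unfixed direction of each current chain is chosen orthogonal to its incomplete batch. Each move consumes $Tm$ queries, so there are fewer than $Q$ moves. We obtain a function $f$ of the form (7), which satisfies Assumption 1 by Lemma 6.

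*The directions exist.* There are at most $(N+Q)T=O(\varepsilon^{-2})$ of them. For large $C_0$, the orthogonality conditions thus leave a subspace of dimension at least $n/3$. By concentration on the sphere, a uniform unit vector in this subspace violates one given inequality with probability at most $2\exp(-n/(96R^2))$. There are at most $QTn$ inequalities, and $R=O(\varepsilon^{-2})$. A union bound gives a valid direction if $C_0$ is large enough.

*The answers agree with $f$.* Consider one query. The variables of all directions that were fixed after it was answered lie in $(-\frac12,\frac12)$. Near the query, they therefore do not contribute to $\chi_\pm$. Also $\gamma_t=0$ for all later moves, so later profiles and later chains have weight zero.

What remains is the current chain of the index $v$ with $u\in\operatorname{supp}\beta_v$, if there is such an open index. Its terms after the first unfixed variable vanish, because $\psi=0$ on $(-\infty,\frac12]$. There are two cases.

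- If the query stayed in the batch, the first unfixed variable is exactly zero. The reported value is then correct.
- If the query completed the batch, the variable just fixed is zero. Then the next term of the chain, or the weight of the chain just started, vanishes near the query. The whole germ is correct.

For $m=1$ only the second case occurs.

*The method fails.* Our opponent forces $Q$ moves in every completed play, so some index $v$ is still open. The last direction of its last chain was fixed after all queries. By Lemma 7, every query, including the output for $v$, has $\omega_v>\varepsilon$. This is a contradiction.

Hence at least $QTm-N$ evaluations are needed. For small $\varepsilon$ we have $T\ge c_0c_1Lh/(64\pi\varepsilon^2)$, and $hQ\ge\mathcal C/2$ by (6). The term $N$ is negligible as $\varepsilon\to0$. Since $c_0$ and $c_1$ are absolute, the theorem follows. ∎

Combining Theorems 1–3 gives explicit formulas.

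**Corollary 2.** In the range of Theorem 3, and with absolute implied constants,
$$\mathcal N_0\asymp\frac{nL(D+\mathrm{TSP})}{\varepsilon^2}\qquad\text{for reference points},$$
$$\frac{nLP}{\varepsilon^2}\lesssim\mathcal N_0\lesssim\frac{nLP(1+\ln N)^3}{\varepsilon^2}\qquad\text{for weights}.$$
The same holds for $\mathcal N_\infty$ without the factor $n$.

## 7. Examples

A single subproblem has $\mathcal C=2D$. We therefore read $\mathcal C/(2D)$ as the cost of a family in *single solves*.

**Grids of reference points.** Fix $k$. On $Z$ we have $\|a\|/k\le\max_\ell a_\ell\le\|a\|$ (see Appendix A.1). By Few's bound for Euclidean tours [23], any $N$ admissible reference points have $\mathrm{TSP}=O_k(DN^{1-1/(k-1)})$. A regular grid with spacing of order $DN^{-1/(k-1)}$ attains this order. Such a grid costs $\Theta_k(N^{1-1/(k-1)})$ solves, which is $\Theta(\sqrt N)$ for three objectives.

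**The direction of traversal matters.** Let
$$a_j=\frac D8\Bigl(e_1+\dots+e_j-\frac jk\mathbf 1\Bigr),\qquad j=1,\dots,k.$$
Any two of these points differ by $D/8$ in oscillation. An estimate based on a symmetric spanning tree thus gives order $k$ solves. However, $\delta(j,j+1)=D/(8k)$, also cyclically, so $\mathrm{TSP}\le D/8$. The whole family costs $O(1)$ solves.

**Sparse weights for many objectives.** Take the $N=\binom kj$ weights that are uniform on $j$ objectives, where $1\le j<k$. The outcomes $y_v=-Dj\lambda_v$ have margins $D/j$, so $\mathcal C\ge ND/(2j)$.

Conversely, profiles satisfy (2) with $\delta(v,w)=D\|\lambda_v-\lambda_w\|_1$. Exchanging one objective at a time gives a spanning tree with edges of length $2D/j$. Traversing it and telescoping as in Theorem 1 yields $\mathcal C\le2D+4ND/j$. The family costs $\Theta(N/j)$ solves.

## 8. Conclusion

For each admissible family of weights or reference points, the deterministic evaluation complexity at high accuracy and in high dimension is given by a scheduling game, up to an absolute constant. For reference points, it is enough to follow a short directed tour and to start each subproblem from the best stored point. Richer surrogates can still be valuable on particular problems, but they cannot improve this worst-case order.

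Several questions remain open. The thresholds in Theorem 3 depend on the family, and the lower bound does not cover randomized methods. For weights, we have not determined the best power of the logarithm in Theorem 2, and we do not claim that an optimal schedule can be computed efficiently. Finally, all objectives were treated as expensive. It would be interesting to know how the continuation cost changes when some of them are cheap, as in [1,5].

## Appendix A. Miscellaneous Proofs

### A.1. Proof of Lemma 5

*Weights.* Take $k'=k$, $u_v=\lambda_v$, $\kappa=D/8$ and
$$G_\ell(u)=\frac D8\Bigl(\frac{\|u\|^2}2-u_\ell\Bigr).$$
Extend the profile of $Y$ to the concave function $V(u)=\min_{y\in Y}\langle u,y\rangle$, and let $y(u)$ be a measurable choice of minimizer. Let $\tilde V=V*\phi$, where $\phi$ is a smooth probability density supported in a small $\ell_1$-ball about $0$ of radius at most $1$. Set
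$$E^V_\ell(u)=c_0\bigl(\tilde V(u)+\langle\nabla\tilde V(u),e_\ell-u\rangle\bigr)=c_0\int\langle y(u-w),\,e_\ell-w\rangle\,\phi(w)\,dw.$$
The integral is a convolution of bounded functions with smooth, compactly supported kernels. This gives property 1.

The derivative of $\langle\lambda_v,G+E^V\rangle$ along $\lambda_v-u$ is
$$-\kappa\|u-\lambda_v\|^2+c_0(\lambda_v-u)^T\nabla^2\tilde V(u)(\lambda_v-u).$$
The second term is non-positive, also for convex combinations. This gives property 2.

We have $\langle\lambda_v,E^V(\lambda_v)\rangle=c_0\tilde V(\lambda_v)$, which tends to $c_0V(v)$ as the support of $\phi$ shrinks. Property 3 follows by continuity.

For property 4, note that $G_\ell\ge-D/16$, so $y_\ell\ge-3D/16$. If some $y_\ell\le0$, then $G_\ell(u)\le D/8$. Hence $\|u-e_\ell\|^2\le3$ and $\|u\|\le3$. It follows that $\max_\ell y_\ell\le\operatorname{osc}y\le6D/8+2D/8=D$.

*Reference points.* Identify $\mathbb R^{k'}$ with $Z$, and take $u_v=a_v$ and $\kappa=1/(2k)$. For $a\in Z$ with largest component $\bar a$,
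$$\|a\|^2\le\sum_\ell(\bar a-a_\ell)^2\le\Bigl(\sum_\ell(\bar a-a_\ell)\Bigr)^2=k^2\bar a^2.$$

Let $g$ be the convolution of $2(\operatorname{osc}u-D/4)_+$ with an even smooth density supported in $\{\operatorname{osc}\le D/8\}$. Then $g$ is convex and has bounded second derivatives. It vanishes where $\operatorname{osc}u\le D/8$, and Jensen's inequality gives $g(u)\ge2(\operatorname{osc}u-D/4)_+$. Put $G(u)=u+g(u)\mathbf 1$.

Extend the profile of $Y$ by
$$V(u)=\min\Bigl\{2D,\ \min_{y\in Y}\max_\ell(y-u)_\ell\Bigr\}.$$
This function has $|V|\le2D$, agrees with the profile at the $a_v$, and satisfies $V(u')-V(u)\le\max_\ell(u-u')_\ell$. A mollification $\tilde V$ inherits both inequalities. Set $E^V=c_0\tilde V\mathbf 1$. Properties 1 and 3 follow as above.

We have $\langle\nabla g(u),a_v-u\rangle\le0$ and $\langle\nabla\tilde V(u),a_v-u\rangle\le\max_\ell(u-a_v)_\ell$. The decrease in property 2 is therefore at least
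$$t(1-c_0)\max_\ell(u-a_v)_\ell\ge t\kappa\|u-a_v\|.$$

Finally, $u_\ell\ge-\operatorname{osc}u$ gives $G_\ell(u)\ge\max\{-D/4,\ \operatorname{osc}u-D/2\}$. So $y_\ell\ge-3D/8$. If some $y_\ell\le0$, then $\operatorname{osc}u\le5D/8$, and $\max_\ell y_\ell\le\operatorname{osc}y\le7D/8$. This proves property 4. ∎

### A.2. Proof of Lemma 6

*Range.* The terms with $\chi_-$ and the last term of (7) are non-negative multiples of $\mathbf 1$. Moreover, $\|\Phi_t\|_\infty\le4c_0D$ and $\|\Psi(0,0)\|_\infty\le3c_0D$. The terms with $\chi_+$ sum to at most $(N+Q)\eta J=4(N+Q)K\varepsilon$, which is at most $c_0D$ for small $\varepsilon$. Since $8c_0D=D/8$, Lemma 5(4) applies.

*Smoothness.* Below, $C$ denotes absolute constants, and $C_*$ denotes constants independent of $\varepsilon$, $K$ and $n$.

The partial derivatives of $H$ are bounded, and its Hessian is tridiagonal with bounded entries. Hence $\|\nabla H\|\le C\sqrt T$ and $\|\nabla^2H\|\le C$. Also $|\chi_\pm''|\le C$.

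Regard $u$ and the arguments $\tau_t/J$ of the $\gamma_t$ as *slow* arguments of $\Psi$. Regard the arguments of $H$ and $\chi_\pm$ as *fast*. A unit displacement of $(x',rz)$ changes the slow arguments by at most $1/K$ and the fast ones by at most $1/r$. The second derivatives of a component of $\Psi$ are bounded as follows.

- Slow–slow derivatives are at most $C_*$, because $|\eta H|\le c_0h$.
- Mixed derivatives are at most $C_*\eta\sqrt T$.
- Fast–fast derivatives are at most $C\eta$, because $\sum_{t,v}\nu_t\beta_v\le1$.

As a function of $(x',rz)$, each component thus has a Hessian of norm at most
$$\frac{C_*}{K^2}+\frac{C_*\eta\sqrt T}{Kr}+\frac{C\eta}{r^2}\le\frac{C_*}{K^2}+\frac{C_*\sqrt{c_1Lh}}{K}+Cc_1L.$$
Here we used $\eta/r^2=c_1L$ and $\eta T\le h$.

The map $x''\mapsto rz$ has first derivative of norm at most $1$ and second derivative of norm at most $C/(rR)$. Composing with it adds at most $C\eta\Lambda/(r^2R)\le Cc_1L$. The last term of (7) is a multiple of the squared distance to a ball, and its gradient is $c_1L$-Lipschitz.

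We first choose the absolute constant $c_1$ so that all terms $Cc_1L$ sum to at most $L/2$. We then choose $K$ so that the other two terms sum to at most $L/2$. ∎
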